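# Tiny Clusters in Semirandom Bipartite Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the clusters of a random bipartite graph can be if they must be found efficiently and despite a monotone adversary. We give an algorithm which exactly recovers any number of clusters with arbitrarily overlapping right sides. For constant edge probabilities and $n$ vertices per side, it finds right clusters which differ in only $n^\varepsilon$ vertices, in polynomial time, once the left clusters have size of order $\sqrt{n\lg n}$. Neumann's guarantee requires size $n^{1-\varepsilon}$ even without an adversary, and this tradeoff was conjectured to be optimal. For sparse graphs our tradeoff is a staircase. We prove a statistical query lower bound which matches each of its steps.

## 1 Introduction

In many bipartite graphs the interesting clusters are very small on one side: a group of readers may be defined by a handful of books. Neumann [20] proved that such clusters can be found in a bipartite stochastic block model. With $n$ vertices per side, his algorithm recovers right clusters of size $n^\varepsilon$ if the left clusters have size about $n^{1-\varepsilon}$. He conjectured that this tradeoff cannot be improved.

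That analysis uses that all left vertices of a cluster have identically distributed neighborhoods. In real data, however, some readers are more active and some books are more popular than others. The standard way to allow for this is a *monotone adversary*, who may change the graph in any way which agrees with the ground truth.

In this paper, we find the tradeoff for tiny clusters in the presence of such an adversary. It is polynomially better than the conjectured one, and it depends neither on the number of clusters nor on how they overlap.

**Semirandom Bipartite Stochastic Block Models.** The graph $G$ has a left side $U$ with $m$ vertices and a right side $V$ with $n$ vertices. As in [20], the left clusters $U_1,\dots,U_k$, $k\ge2$, partition $U$, and the right clusters $V_1,\dots,V_k$ are arbitrary subsets of $V$. Call a pair $(u,v)$ *planted* if it lies in some $U_i\times V_i$.

First, each planted pair becomes an edge with probability $p$ and each other pair with probability $q<p$, independently. Then an adversary, who sees the graph and the clusters, may add any planted edges and delete any non-planted edges. For example, each pair may have its own unknown edge probability, as long as this is at least $p$ for planted pairs and at most $q$ otherwise. The task is to recover all $U_i$ and $V_i$.

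Let $\ell$ and $\delta$ be positive integers with $|U_i|\ge\ell$ and $|V_i\triangle V_j|\ge\delta$ for all $i\ne j$. We write
$$\gamma=p-q,\qquad \lambda=\frac{(p-q)^2}{p},\qquad L=\lg(mn).$$
Note that $\lambda\le\gamma\le p$.

**Main Theoretical Results.** Our algorithm starts with all of $U$ in one group and repeats two steps:

1. Denoise the graph with a convex program which penalizes changes to the current clustering (Section 3).
2. Regroup the left vertices according to their denoised neighborhoods (Section 4).

Each round shrinks the error by a constant factor. To state the guarantee, set
$$\beta_t(m,\ell,\delta)=\frac t\delta\Big(\frac m\ell\Big)^{1/t}+\Big(\frac{mL}{\ell^2}\Big)^{1/(2t)}.$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $t\ge1$ be an integer and suppose that*
$$\lambda\ge \frac{CL}{\min\{\ell,\delta\}}\tag{1}$$
*and*
$$\lambda\ge C\min\Big\{\frac{m+n}{\ell\delta},\ \beta_t(m,\ell,\delta),\ \beta_t(n,\delta,\ell)\Big\}.\tag{2}$$
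*Then an algorithm with input $G,p,q,\ell,\delta,t$ and running time $(mn)^{O(t)}$ returns all $U_i$ and $V_i$ with high probability. This remains true if the adversary also flips arbitrary pairs, at most $10^{-7}\gamma\delta$ at each left vertex and at most $10^{-7}\gamma\ell$ at each right vertex.*

For $p$ bounded away from $1$, the main condition in [20] is $\lambda\ge Ck(n+m\lg m)/(\ell\delta)$. The first option in Equation 2 removes the factor $k$ from it. The second option changes the tradeoff itself. If $m=n$, $p$ and $q$ are constants and $\delta=n^\varepsilon$, it gives running time $n^{O(1/\varepsilon)}$ as soon as $\ell\ge C'\sqrt{n\lg n}$, where $C'$ depends on $p,q,\varepsilon$. The third option does the same for tiny left clusters.

Equation 1 alone suffices if time is unlimited (Section 6), so Equation 2 is the price of efficiency. Our second result shows that for tiny clusters, statistical query (SQ) algorithms must pay this price.

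We use the model of Feldman et al. [16]. The neighborhoods of the left vertices are independent samples from a distribution $P$. The algorithm submits functions $\phi\colon\{0,1\}^n\to[0,1]$. It receives $\mu=\mathbf E_P\phi$ up to an error of $\max\{1/m,\sqrt{\mu(1-\mu)/m}\}$, the accuracy which $m$ samples provide.

**Theorem 2.** *Fix an integer $t\ge1$, $\varepsilon>0$ and $K\ge1$. There is a constant $C$ such that the following holds as $n\to\infty$. Suppose $m\le n^K$, $\delta\le n^{1/2-\varepsilon}$, $p\le Kq(1-q)$, $\lambda\delta\ge C$ and*
$$m/\ell\ge C(\lambda\delta)^{t-1}.$$
*Consider instances with $k=2$, $|V_1|=\delta$ and $V_2=\emptyset$, in which each left vertex joins $U_1$ independently with probability $2\ell/m$. There is a monotone adversary, acting independently on each left vertex, against which every SQ algorithm that finds $V_1$ with probability $2/3$ needs*

1. *$\Omega(n^{2\varepsilon t}/m)$ queries, and*
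2. *$n^{\omega(1)}$ queries if, in addition, $\lambda^t\ell=o(\sqrt m)$.*

In these instances both left clusters have size at least $\ell$ with probability $1-e^{-\Omega(\ell)}$. Substituting powers of $n$ into the two theorems gives the tradeoff.

**Corollary 3.** *Let $m=n$, $\ell=\Theta(n^a)$, $\delta=\Theta(n^b)$ and $\lambda=\Theta(n^{-c})$, where $0\le c<b<1/2$ and $c<a<1$. Suppose $p=O(q(1-q))$ and $(1-a)/(b-c)$ is not an integer. If*
$$a>\frac12+c\left\lceil\frac{1-a}{b-c}\right\rceil,\tag{3}$$
*all clusters can be recovered in polynomial time. If the opposite strict inequality holds, SQ algorithms need superpolynomially many queries.*

For comparison, [20] requires $a+b>1+c$ for constant $k$, and $2a+b>2+c$ for left clusters of equal size.

The rounding in Equation 3 has a simple meaning. Write $t$ for the rounded value. The adversary can erase all correlations among fewer than $2t$ right vertices, and our algorithm uses those of order $2t$. The first part of Theorem 2 shows that the exponent of the query complexity must grow linearly in $t$. In particular, for $m=n$, constant $0<q<p$ and $\ell\le n^{0.99}$, clusters of size $n^{o(1)}$ are hard for SQ algorithms. In this sense, the size $n^\varepsilon$ studied in [20] is the limit of robust recovery.

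The lower bound has three limitations. It concerns only SQ algorithms, and we do not claim that our algorithm is one. It does not cover $\delta\ge\sqrt n$ or $q\ll p$. Finally, it needs the adversary: without one, vertex degrees reveal a single planted block when $\lambda\ell^2\gg m\lg n$.

## 2 Related Work

**Bipartite Block Models.** Xu et al. [23], Chen and Xu [7] and Lim, Chen and Xu [17] recover biclusters by convex programming. Their guarantees restrict the block pattern or depend on its coherence. More recently, Olanubi, Agar and Ames [21] use a convex program to find one dense submatrix among many, and Qing [22] proves exact spectral recovery of non-overlapping communities. Even, Giraud and Verzelen [14] give low-degree lower bounds for Gaussian biclustering without an adversary.

For constant $p$ and $q$, the purely random model is close to noisy population recovery, which De, Saks and Tang [8] solve with polynomially many samples. Their method inverts a known noise channel, so it does not apply when the noise is changed adversarially.

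**Semirandom Models.** Monotone adversaries go back to Blum and Spencer [3] and Feige and Kilian [15], and they can change recovery thresholds [19]. Brennan and Bresler [4] derive hardness of semirandom community recovery from a variant of the planted clique conjecture. Their adversary hides vertex degrees, which corresponds to our case $t=1$. Buhai, Kothari and Steurer [5] find a semirandom planted clique by certifying that random bipartite graphs have no unbalanced bicliques. We also reduce recovery to a certificate about rectangles. Our reduction handles all overlap patterns and all densities, and it loses only a constant factor.

**Robust Sparse Estimation.** Our certificate bounds moments in sparse directions through the entries of the moment tensor. This idea is used by Diakonikolas et al. [9, 10], and d'Orsi et al. [13] study related certificates and lower bounds for perturbed sparse PCA. Our lower bound combines moment matching [11, 12] with the averaging argument of [16]. The additional difficulty is to match the optimal number of moments using edge deletions only. The penalty in Section 3 is a relaxed atomic norm [6], and Section 4 uses random pivots [1] and the radii of Mettu and Plaxton [18].

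## 3 Denoising the Graph

This section is deterministic. We show that if the noise is certifiably small on rectangles, then a convex program turns a clustering into a much more accurate matrix.

### 3.1 Quiet Noise and the Convex Program

Let $x_i\in\{0,1\}^n$ be the indicator vector of $V_i$, and let $X$ be the matrix with rows $X_u=x_i$ for $u\in U_i$. Recovering the clusters is the same as recovering $X$. We write $\|\cdot\|_1$ for the sum of the absolute values of all entries.

The observed biadjacency matrix is $D=D^0+H+F$. Here $D^0$ is the random graph, $H$ contains the monotone changes and $F$ contains the additional flips. Put $N^0=D^0-\mathbf ED^0$, $N=N^0+F$ and
$$Y_{uv}=D_{uv}-\tfrac{p+q}2=\gamma\big(X_{uv}-\tfrac12\big)+H_{uv}+N_{uv}.$$
For $M\in[0,1]^{m\times n}$, both $X_{uv}-M_{uv}$ and $H_{uv}$ are nonnegative on planted pairs and nonpositive elsewhere. Hence
$$\tfrac\gamma2\|M-X\|_1\le\langle X-M,Y\rangle+\langle M-X,N\rangle.\tag{4}$$
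This is the only place where $H$ enters the analysis.

**Quiet Noise.** For $w\in[-1,1]^m$ and $d\in[-1,1]^n$, define
$$\operatorname{cost}(w,d)=\delta\|w\|_1+\ell\|d\|_1+\|w\|_1\|d\|_1.$$
A seminorm $\|\cdot\|_\star$ on matrices is *admissible* if $\|wd^\top\|_\star\le\operatorname{cost}(w,d)$ for all such $w,d$. Fix an admissible seminorm and let $\eta=10^{-6}\gamma$. We call $N$ *quiet* if

- (Q1) $|\langle N,\Delta\rangle|\le\eta\|\Delta\|_\star$ for all matrices $\Delta$;
- (Q2) $|\langle N_u,x_i-x_j\rangle|\le\eta\|x_i-x_j\|_1$ for all $u,i,j$;
- (Q3) $|\sum_{u\in U_i}N_{uv}|\le\eta|U_i|$ for all $i,v$.

**The Program.** A *clustering* is a partition of $U$ into groups $W_g$, each with a center $z_g\in[0,1]^n$. Let $g(u)$ be the group of $u$. We identify the clustering with the matrix $Z$ with rows $Z_u=z_{g(u)}$. It is *proper* if $|W_g|\ge\ell/2$ for all $g$ and $\|z_g-z_{g'}\|_1\ge\delta/4$ for all $g\neq g'$.

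The program may change $Z$ in three ways. It may reassign each row $u$ according to a probability vector $(\mu_{ug})_g$, shift each group by a vector $d_g\in[-1,1]^n$, and add a matrix $\Delta$. The result has rows
$$M_u=\sum_g\mu_{ug}z_g+d_{g(u)}+\Delta_u,$$
and we require $M\in[0,1]^{m\times n}$. The three changes have penalties
$$P_1=\sum_{u,g}\mu_{ug}\|z_g-Z_u\|_1,\qquad P_2=\sum_g|W_g|\,\|d_g\|_1,\qquad P_3=\|\Delta\|_\star.$$
With $P=P_1+P_2+P_3$, the program is
$$\text{maximize}\quad\langle M,Y\rangle-11\eta P.\tag{5}$$
The intuition is that single misplaced rows and single wrong columns are repaired by the first two changes. The seminorm only pays for their interaction and for large missing blocks.

### 3.2 Proposition and Analysis

**Proposition 4.** *Suppose $N$ is quiet and $Z$ is proper. Every feasible solution whose value is within $\gamma/1000$ of the supremum in Equation 5 satisfies*
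$$\|M-X\|_1\le\tfrac1{800}\|Z-X\|_1+\tfrac1{500}.$$

Let $e_u=\|Z_u-X_u\|_1$ and $E=\sum_ue_u$. Call $u$ *bad* if $e_u\ge\delta/8$. There are at most $8E/\delta$ bad rows.

Say that $i$ and $g$ are *matched* if $\|x_i-z_g\|_1<\delta/8$. Since both the $x_i$ and the $z_g$ are separated, this is a partial matching. For a matched pair put $W(i)=W_g$ and $U(g)=U_i$. For unmatched indices let these sets be empty.

If a row in $U_i\cap W_g$ is not bad, then $i$ and $g$ are matched. Thus the sets $U_i\triangle W(i)$ contain only bad rows, and each row lies in at most two of them. The same holds for the sets $W_g\triangle U(g)$. Therefore
$$\sum_i|U_i\triangle W(i)|\le\frac{16E}\delta,\qquad\sum_g|W_g\triangle U(g)|\le\frac{16E}\delta.\tag{6}$$

**Lemma 5.** *There is a feasible solution with $M=X$ and $P\le22E$.*

*Proof.* Let $z_{\sigma(i)}$ be a center nearest to $x_i$, and put $f_i=x_i-z_{\sigma(i)}$. If $i$ is matched with $g$, then $\sigma(i)=g$. We have $\|f_i\|_1\le e_u$ for $u\in U_i$. This also holds for $u\in W(i)\setminus U_i$, because such a row is bad.

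Reassign all of $U_i$ to $\sigma(i)$. Set $d_g=f_i$ if $g$ is matched with $i$, and $d_g=0$ if $g$ is unmatched. Set
$$\Delta=\sum_i(\mathbf 1_{U_i}-\mathbf 1_{W(i)})f_i^\top.$$
Then $M=X$, $P_1\le2E$ and $P_2\le E$. By admissibility and Equation 6,
$$P_3\le16E+\sum_i\ell\|f_i\|_1+\sum_i(|U_i|+|W(i)|)\|f_i\|_1\le19E.\qquad\square$$

**Lemma 6.** *Every feasible solution satisfies $|\langle N,M-Z\rangle|\le\eta(11P+54E)$.*

*Proof.* We bound the three changes separately. By (Q1), the matrix $\Delta$ contributes at most $\eta P_3$, and any matrix $wd^\top$ with $w,d$ as above contributes at most $\eta\operatorname{cost}(w,d)$.

*Shifts.* Fix $g$ and let $b=\|d_g\|_1$. If $b\ge\delta$, then $\operatorname{cost}(\mathbf 1_{W_g},d_g)\le4|W_g|b$. If $b<\delta$, write $\mathbf 1_{W_g}=\mathbf 1_{U(g)}+w$ and let $a=\|w\|_1=|W_g\triangle U(g)|$. By (Q3) and (Q1), the contribution of $\mathbf 1_{W_g}d_g^\top$ is at most
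$$\eta\big((|W_g|+a)b+\delta a+\ell b+ab\big)\le\eta\big(3|W_g|b+3\delta a\big).$$
By Equation 6, all shifts together contribute at most $\eta(4P_2+48E)$.

*Reassignments.* Let $y_g\in\{x_1,\dots,x_k\}$ be nearest to $z_g$, and put $c_g=\|z_g-y_g\|_1$. For all $u$ and $g$,
$$c_g\le\|z_g-Z_u\|_1+e_u,\qquad\text{and in particular}\qquad c_{g(u)}\le e_u.\tag{7}$$
Define $w_g\in[-1,1]^m$ by $w_g(u)=\mu_{ug}-\mathbf 1_{W_g}(u)$. The change in row $u$ is
$$\sum_g\mu_{ug}(z_g-Z_u)=\sum_g\mu_{ug}(y_g-y_{g(u)})+\sum_gw_g(u)(z_g-y_g).$$
Equation 7 gives $\|y_g-y_{g(u)}\|_1\le2\|z_g-Z_u\|_1+2e_u$. By (Q2), the first sum contributes at most $\eta(2P_1+2E)$ over all rows.

The second sum contributes at most $\eta\sum_g\operatorname{cost}(w_g,z_g-y_g)$. Since $Z$ is proper, Equation 7 gives
$$\sum_g\delta\|w_g\|_1=2\delta\sum_u\sum_{g\ne g(u)}\mu_{ug}\le8P_1,\qquad\sum_g\ell c_g\le2E,$$
$$\sum_g\|w_g\|_1c_g\le\sum_{u,g}\mu_{ug}c_g+\sum_uc_{g(u)}\le P_1+2E.$$
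Thus the reassignments contribute at most $\eta(11P_1+6E)$. Adding the three bounds proves the lemma. $\square$

*Proof of Proposition 4.* Comparing with the solution of Lemma 5 gives
$$\langle X-M,Y\rangle\le242\eta E-11\eta P+\gamma/1000.$$
Applying Lemma 6 to both solutions gives
$$\langle M-X,N\rangle\le\eta(11P+54E)+296\eta E.$$
By Equation 4, $\frac\gamma2\|M-X\|_1\le592\eta E+\gamma/1000$. Now insert $\eta=10^{-6}\gamma$. $\square$

## 4 Regrouping the Left Vertices

To iterate Proposition 4, we must turn $M$ into a proper clustering. All distances in this section are $\ell_1$-distances.

**Regrouping Algorithm.** The first pass separates the centers. Scan the rows of $M$ in random order, and keep a row if it has distance at least $\delta/4$ from all rows kept before. Let $Z'_u$ be a kept row nearest to $M_u$. Repeat this $\lceil2L\rceil$ times and retain the $Z'$ which minimizes $\|Z'-M\|_1$.

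The second pass makes the groups large. Let $r_u$ be the smallest radius such that at least $\ell/2$ rows of $Z'$ lie within distance $r_u$ of $Z'_u$. Scan the rows by nondecreasing $r_u$, and make $Z'_u$ a center if its distance from every earlier center exceeds $2r_u$. Finally, assign each $u$ to a center nearest to $Z'_u$. Call the result $Z$.

**Proposition and Analysis.** Regrouping increases the error by only a constant factor.

**Proposition 7.** *For every $M\in[0,1]^{m\times n}$, the clustering $Z$ is proper. With probability at least $1-(mn)^{-2}$, it satisfies $\|Z-X\|_1\le63\|M-X\|_1$.*

*Proof.* Let $e_u=\|M_u-X_u\|_1$ and $E=\sum_ue_u$. Define
$$B_i=\{u\in U:\|M_u-x_i\|_1<\delta/2\},\qquad G_i=\{u\in U_i:e_u\le\delta/8\}\subseteq B_i.$$
The sets $B_i$ are disjoint.

Consider one run of the first pass. Each row moves by less than $\delta/4$. For a row outside all $G_i$, this is at most $2e_u$. Now let $u\in G_i$, and let $c$ be the first element of $B_i$ in the random order.

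- If $c\in G_i$, all earlier rows have distance at least $3\delta/8$ from $M_c$. So $M_c$ is kept, and $u$ moves by at most $e_u+e_c$.
- If $c\notin G_i$, then $e_c>\delta/8$, and $u$ moves by at most $2e_c$.

Since $c$ is uniform in $B_i$, we obtain
$$\mathbf E\|Z'-M\|_1\le2E+2\sum_{i:\,G_i\neq\emptyset}\frac{|G_i|}{|B_i|}\sum_{c\in B_i}e_c\le4E.$$
By Markov's inequality, the best run satisfies $\|Z'-M\|_1\le8E$ with the stated probability. Then $E':=\|Z'-X\|_1\le9E$.

In the second pass, two centers $Z'_c$ and $Z'_{c'}$ have distance greater than $2\max\{r_c,r_{c'}\}$. They are therefore distinct kept rows, and so they are at least $\delta/4$ apart. Moreover, every row within distance $r_c$ of $Z'_c$ is assigned to $Z'_c$. Hence $Z$ is proper.

Let $e'_u=\|Z'_u-X_u\|_1$, and let $\bar e_i$ be its average over $U_i$. At least half of the rows in $U_i$ have $e'_u\le2\bar e_i$. Thus $r_u\le e'_u+2\bar e_i$ for $u\in U_i$, and $\sum_ur_u\le3E'$. Row $u$ moves by at most $2r_u$, so $\|Z-X\|_1\le7E'\le63E$. $\square$

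## 5 Certifying the Noise

We now construct an efficiently computable admissible seminorm for which (Q1) holds when the right clusters are tiny.

**Relaxed Rectangles.** Consider polynomials in variables $w_u$ and $d_v$, reduced modulo $w_u^2=w_u$ and $d_v^2=d_v$. Write $d_S=\prod_{v\in S}d_v$, $|d|=\sum_vd_v$ and $|w|=\sum_uw_u$. A *relaxed rectangle* is a linear functional $\Lambda$ on the polynomials of degree at most $2t+2$ such that

- $\Lambda(f^2)\ge0$ if $\deg f\le t+1$;
- $\Lambda(d_S)\ge0$ if $|S|\le2t$;
- $\Lambda(d_S|d|)\le\delta\Lambda(d_S)$ if $|S|<2t$.

We do not normalize $\Lambda(1)$, so these functionals form a convex cone. Let $\Delta(\Lambda)$ be the matrix with entries $\Lambda(w_ud_v)$, and let $\operatorname{price}(\Lambda)=\delta\Lambda(|w|)+\ell\Lambda(|d|)$. Define
$$\|\Delta\|_{(t)}=\tfrac12\inf\big\{\operatorname{price}(\Lambda^+)+\operatorname{price}(\Lambda^-):\Delta=\Delta(\Lambda^+)-\Delta(\Lambda^-)\big\}.$$
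This is a semidefinite program of size $(mn)^{O(t)}$.

**Proposition and Analysis.** In the next proposition, $O(\cdot)$ hides only absolute constants.

**Proposition 8.** *The seminorm $\|\cdot\|_{(t)}$ is admissible. If $\beta=\beta_t(m,\ell,\delta)\le p$, then with high probability $|\langle N^0,\Delta\rangle|\le O(\sqrt{p\beta})\,\|\Delta\|_{(t)}$ for all $\Delta$.*

*Proof.* Let $\bar w\in[0,1]^m$ and $\bar d\in[0,1]^n$, and put $R=\max\{1,\|\bar d\|_1/\delta\}$. The vector $\bar w$ is the mean of a random Boolean vector. Since $\delta$ is an integer, $\bar d/R$ is the mean of a random Boolean vector with at most $\delta$ ones. Draw the two independently, and let $\Lambda$ be $R$ times the expectation. Then $\Delta(\Lambda)=\bar w\bar d^\top$, and
$$\operatorname{price}(\Lambda)=R\delta\|\bar w\|_1+\ell\|\bar d\|_1\le\operatorname{cost}(\bar w,\bar d).$$
Splitting signed vectors into positive and negative parts at most doubles the total cost. This proves admissibility.

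Next, we bound the moments of the linear forms $y_u=\sum_vN^0_{uv}d_v$. For a tuple $\mathbf v\in V^{2t}$ with $s$ distinct entries, let
$$T_{\mathbf v}=\sum_u\prod_{j=1}^{2t}N^0_{uv_j}.$$
The entries of $N^0$ are independent, centered and bounded by $1$, and their variances are at most $p$. Hence $\mathbf ET_{\mathbf v}=0$ if some entry of $\mathbf v$ occurs only once, and $|\mathbf ET_{\mathbf v}|\le mp^s$ otherwise. Each summand of $T_{\mathbf v}$ has second moment at most $p^s$. By Bernstein's inequality and a union bound, with high probability all tuples satisfy
$$|T_{\mathbf v}-\mathbf ET_{\mathbf v}|=O\big(\sqrt{mp^stL}+tL\big).$$

Assume this event and let $\Lambda$ be any relaxed rectangle. We have
$$\sum_u\Lambda(y_u^{2t})=\sum_{\mathbf v}T_{\mathbf v}\,\Lambda(d_{v_1}\cdots d_{v_{2t}}).$$
Group the tuples by the partition $\pi$ of $\{1,\dots,2t\}$ which records their equal entries. If $\pi$ has $s$ blocks, the nonnegative numbers $\Lambda(d_{v_1}\cdots d_{v_{2t}})$ in its group sum to at most $\Lambda(|d|^s)\le\delta^{s-1}\Lambda(|d|)$. Over all tuples they sum to at most $\delta^{2t-1}\Lambda(|d|)$.

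For $x\ge t$ we use two estimates:
$$\sum_{\pi\text{ without singletons}}x^{|\pi|}\le\sum_{s\le t}\frac{t^{2t}x^s}{s!}\le(etx)^t,\qquad\sum_\pi x^{|\pi|}\le(x+2t)^{2t}\le(3x)^{2t}.$$
The second holds because each position either opens a block or joins one of fewer than $2t$ blocks. Since $\beta\le p$, we have $\sqrt p\,\delta\ge p\delta\ge t$. Therefore
$$\sum_u\Lambda(y_u^{2t})\le\frac{\Lambda(|d|)}\delta\,\ell\delta^{2t}\left[\frac m\ell\Big(\frac{etp}\delta\Big)^t+O\Big(\frac{\sqrt{mtL}}\ell(9p)^t+\frac{tL}\ell\Big)\right].$$
The first term in the bracket is at most $(ep\beta)^t$. Also, $\sqrt{mL}/\ell\le\beta^t$ and $L/\ell\le mL/\ell^2\le(p\beta)^t$. So the bracket is at most $\zeta^{2t}$ for some $\zeta=O(\sqrt{p\beta})$. With $\theta=\zeta\delta$, this gives
$$\theta^{1-2t}\sum_u\Lambda(y_u^{2t})\le\zeta\ell\Lambda(|d|).\tag{8}$$

Finally, the univariate polynomials $\theta\mp y+\theta^{1-2t}y^{2t}$ are nonnegative on $\mathbb R$. Hence they are sums of squares of polynomials of degree at most $t$. Substitute $y=y_u$ and multiply by $w_u=w_u^2$. Since $(1-w_u)y_u^{2t}$ is also a square, we obtain
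$$|\Lambda(w_uy_u)|\le\theta\Lambda(w_u)+\theta^{1-2t}\Lambda(y_u^{2t}).$$
Summing over $u$ and using Equation 8 gives $|\langle N^0,\Delta(\Lambda)\rangle|\le\zeta\operatorname{price}(\Lambda)$. The claim follows. $\square$

## 6 Proof of Theorem 1

We choose the seminorm according to the smallest term in Equation 2:

- For the first term, use $\sqrt{\ell\delta}$ times the nuclear norm. It is admissible because $\sqrt{\ell\delta}\,\|w\|_2\|d\|_2\le\sqrt{\delta\|w\|_1\cdot\ell\|d\|_1}\le\operatorname{cost}(w,d)$.
- For the second term, use $\|\cdot\|_{(t)}$.
- For the third term, use $\|\cdot\|_{(t)}$ with $(m,\ell,w)$ and $(n,\delta,d)$ exchanged. The cost is invariant under this exchange.

---

**Algorithm 1** Denoise and regroup

---

**Input:** $G$, $p$, $q$, $\ell$, $\delta$, $t$

1. Let $Z$ have the single group $U$ with center $0$.
2. Repeat $\lceil L\rceil+1$ times:
   - Solve Equation 5 to additive accuracy $\gamma/1000$ and obtain $M$.
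   - Regroup $M$ as in Section 4 and obtain a new $Z$.
3. Round each entry of $Z$ to the nearest integer. Return the classes of equal rows as left clusters and their supports as right clusters.

---

**The noise is quiet.** We show that each of $N^0$ and $F$ satisfies (Q1)–(Q3) with $\eta/2$ in place of $\eta$.

For $N^0$, conditions (Q2) and (Q3) concern at most $m^3+mn$ signed sums, each of $h\ge\min\{\ell,\delta\}$ independent entries. By Bernstein's inequality, such a sum exceeds $\eta h/2$ in absolute value with probability at most $2e^{-\Omega(\lambda h)}$. Equation 1 makes the union bound succeed.

For (Q1) with the nuclear norm, we use a bound of Bandeira and van Handel [2, Corollary 3.12 and Remark 3.13]. With high probability, an $m\times n$ matrix with independent centered entries, bounded by $1$ and of variance at most $p$, has operator norm $O(\sqrt{p(m+n)}+\sqrt L)$. Equation 1 gives $L\le p(m+n)$. So by Equation 2 this norm is at most $\eta\sqrt{\ell\delta}/2$ when $C$ is large. In the other two cases, $\beta\le\lambda/C\le p$ and $\sqrt{p\beta}\le\gamma/\sqrt C$, so Proposition 8 gives (Q1).

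The absolute row sums of $F$ are at most $\eta\delta/10$, and its absolute column sums are at most $\eta\ell/10$. This gives (Q2) and (Q3) directly. It also bounds the operator norm of $F$ by $\eta\sqrt{\ell\delta}/10$. For a relaxed rectangle, $0\le\Lambda(w_ud_v)\le\Lambda(w_u)$, because $w_ud_v$ and $w_u(1-d_v)$ are squares. Hence $|\langle F,\Delta(\Lambda)\rangle|\le\eta\operatorname{price}(\Lambda)/10$. The transposed case is the same. This gives (Q1) in all three cases.

**The error contracts.** The initial clustering is proper and has error $E=\|Z-X\|_1\le mn$. By Propositions 4 and 7, with high probability every round produces a proper clustering with error at most
$$63\Big(\frac E{800}+\frac1{500}\Big)\le\frac E{10}+0.13.$$
After the last round the error is below $1/2$, so rounding returns $X$.

Each round solves one semidefinite program of size $(mn)^{O(t)}$. To bound its variables we may impose $\Lambda^\pm(1)\le2mn$, which the solution of Lemma 5 satisfies. The total running time is $(mn)^{O(t)}$. $\square$

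**Unlimited Time.** If we replace relaxed rectangles by nonnegative measures on all Boolean pairs $(w,d)$, the seminorm remains admissible. By Bernstein's inequality and a union bound, with high probability every $a\times b$ submatrix of $N^0$ has absolute sum
$$O\big(\sqrt{pab(a+b)L}+(a+b)L\big).$$
Under Equation 1, this is $O(\gamma/\sqrt C)(\delta a+\ell b+ab)$. So (Q1) holds, and Algorithm 1 recovers the clusters without Equation 2, although not efficiently.

## 7 Hiding a Tiny Cluster

We now prove Theorem 2. The adversary first thins the background, which leaves room to move non-planted densities in both directions. It then uses this room to cancel the first $2t-1$ moments of the planted cluster. Constants in this section may depend on $t$, $\varepsilon$ and $K$.

**Notation.** Let $\alpha=2\ell/m$, $\gamma'=\gamma/(2K)\le q/2$, $q_0=q-\gamma'$ and $q_1=q-2\gamma'$. Then $p/(2K)\le q_0(1-q_0)\le p$. Let $B_r$ be the distribution of $\delta$ independent bits with mean $r$, and let $|y|$ be the number of ones in $y$. The functions
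$$\chi_T(y)=\prod_{v\in T}\frac{y_v-q_0}{\sqrt{q_0(1-q_0)}}$$
form an orthonormal basis under $B_{q_0}$. We call a function or distribution *symmetric* if it depends only on $|y|$.

**Proposition and Analysis.** The next proposition constructs the distribution of a row on the hidden cluster.

**Proposition 9.** *Under the assumptions of Theorem 2, there is a symmetric distribution $A=\alpha B_p+(1-\alpha)A'$ such that a sample of $A'$ can be obtained from a sample of $B_q$ by deleting ones. The coefficients $c_j=\mathbf E_A\chi_T$, $|T|=j$, vanish for $1\le j<2t$. For $j\ge2t$ and a constant $C_1$, they satisfy*
$$c_j^2\le\min\{C_1^j,\ \alpha^2(C_1j\lambda)^j\}.$$

*Proof.* Let $\rho=\gamma'/\sqrt{q_0(1-q_0)}=\Theta(\sqrt\lambda)$ and $\alpha'=(2K+1)^{2t-1}\alpha$. For $|T|=j$, the integral of $\chi_T$ under $\alpha B_p+\alpha'B_{q_1}$ is
$$a_j=\alpha\big((2K+1)\rho\big)^j+\alpha'(-\rho)^j.$$
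Our choice of $\alpha'$ gives $a_{2t-1}=0$. We cancel the lower coefficients by perturbing $B_{q_0}$.

The functions $\psi_j=\binom\delta j^{-1/2}\sum_{|T|=j}\chi_T$ are orthonormal, and $\psi_j$ is a polynomial of degree $j$ in $|y|$. On their span for $j<2t$, define a linear functional $\tau$ by $\tau(\psi_0)=0$ and $\tau(\psi_j)=-\binom\delta j^{1/2}a_j$. Since $a_{2t-1}=0$ and $\lambda\delta\ge1$, its norm with respect to $L^2(B_{q_0})$ is $O(\alpha(\lambda\delta)^{t-1})$.

On this span the $L^1$ and $L^2$ norms are comparable. Indeed, $|y|$ has variance at least $\lambda\delta/(2K)$. For large $C$, its first $8t$ standardized moments are therefore as close as we wish to those of a Gaussian. For a polynomial $f$ of degree less than $2t$ in the standardized variable, both $\|f\|_{L^2}$ and $\|f\|_{L^4}$ are then comparable to the length of its coefficient vector. Hölder's inequality $\|f\|_{L^2}^3\le\|f\|_{L^1}\|f\|_{L^4}^2$ gives $\|f\|_{L^2}=O(\|f\|_{L^1})$.

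By the Hahn–Banach theorem, there is a symmetric function $h$ with
$$\mathbf E_{B_{q_0}}[h\psi_j]=\tau(\psi_j)\quad(0\le j<2t),\qquad\|h\|_\infty=O\big(\alpha(\lambda\delta)^{t-1}\big).$$
For large $C$, both $\|h\|_\infty$ and $\alpha+\alpha'$ are at most $1/10$. Hence
$$A=\alpha B_p+\alpha'B_{q_1}+(1-\alpha-\alpha'+h)B_{q_0}$$
is a probability distribution. For $j\ge1$,
$$c_j=a_j+\tbinom\delta j^{-1/2}\mathbf E_{B_{q_0}}[h\psi_j].$$
This vanishes for $j<2t$. For $j\ge2t$, the two bounds follow from $\binom\delta j\ge(\delta/j)^j$, $\lambda\le1$ and $\|h\|_\infty\le\min\{1,O(\alpha(\lambda\delta)^{j/2})\}$.

It remains to obtain $A'$ by deletions. It is a mixture of $B_{q_1}$, which arises from $B_q$ by thinning, and a symmetric distribution $\nu$ with $\frac12B_{q_0}\le\nu\le2B_{q_0}$. We claim that
$$\nu(|y|\ge j)\le B_q(|y|\ge j)\quad\text{for all }j.\tag{9}$$
The likelihood ratio $R(j)$ of $B_q$ to $B_{q_0}$ at $|y|=j$ is increasing in $j$. There are three cases.

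- If $R(j)\ge2$, then $\nu\le B_q$ pointwise on $\{|y|\ge j\}$.
- If $R(j)\le1/2$, then $\nu\ge B_q$ pointwise on $\{|y|<j\}$.
- Otherwise, $\nu(|y|\ge j)+B_q(|y|<j)\le4\sum_y\min\{B_q(y),B_{q_0}(y)\}$. Under the two distributions, the means of $|y|$ differ by $\gamma'\delta$ and the variances are at most $p\delta$. By Chebyshev's inequality the right side is $O(1/(\lambda\delta))$, which is at most $1$ for large $C$.

This proves Equation 9. Given a sample of $B_q$, we can therefore draw a weight which is distributed as under $\nu$ and does not exceed the weight of the sample. Keeping a uniformly random subset of that many ones produces $\nu$. $\square$

*Proof of Theorem 2.* Let $V_1=S$ be a uniformly random set of size $\delta$. The adversary thins all edges outside $U\times S$ to density $q_0$. For each vertex of $U_2$, it also deletes edges into $S$ to produce $A'$. Only non-planted edges are deleted.

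The rows are now independent with a distribution $P_S$, which is $A$ on $S$ and has independent bits of mean $q_0$ elsewhere. Let $P_0$ have independent bits of mean $q_0$ everywhere. If $|S\cap S'|=s$, orthonormality gives
$$\mathbf E_{P_0}\Big[\Big(\frac{P_S}{P_0}-1\Big)\Big(\frac{P_{S'}}{P_0}-1\Big)\Big]=\kappa(s):=\sum_{j=2t}^s\binom sjc_j^2.$$
The function $\kappa$ is nondecreasing, vanishes for $s<2t$ and is at most $(1+C_1)^s$. For each fixed $s$, it is $O(\alpha^2\lambda^{2t})$.

Fix $s\ge1$ with $\kappa(s-1)\le1/(4m)$. Consider a query $\phi$ with mean $\mu_S$ under $P_S$, and with mean $\mu_0$ and variance $\sigma^2$ under $P_0$. Say that $\phi$ *exposes* $S$ if $\mu_0$ is not a valid answer for $P_S$. In this case $x=|\mu_S-\mu_0|$ satisfies $x>1/m$ and $mx^2>\mu_S(1-\mu_S)$. Hence
$$0<\sigma^2\le\mu_0(1-\mu_0)\le\mu_S(1-\mu_S)+x\le2mx^2.$$

Let $\mathcal S$ be the family of exposed sets with a given sign of $\mu_S-\mu_0$. Suppose it contains a fraction $\pi>0$ of all sets of size $\delta$. By Cauchy–Schwarz,
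$$\frac{\sigma^2}{2m}\le\big(\mathbf E_{S\in\mathcal S}(\mu_S-\mu_0)\big)^2\le\sigma^2\,\mathbf E_{S,S'\in\mathcal S}\,\kappa(|S\cap S'|).$$
A uniformly random $S'$ meets a fixed $S$ in $j$ vertices with probability at most $(\delta^2/n)^j\le n^{-2\varepsilon j}$. Thus, for large $n$,
$$\frac1{2m}\le\kappa(s-1)+\frac1\pi\sum_{j\ge s}\big((1+C_1)n^{-2\varepsilon}\big)^j\le\frac1{4m}+\frac{n^{-\varepsilon s}}\pi.$$
Counting both signs, each query exposes at most a fraction $8mn^{-\varepsilon s}$ of the sets.

Fix the random bits of an algorithm with $Q$ queries, and answer every query according to $P_0$. These answers do not depend on $S$, and they are valid unless $S$ is exposed. So the success probability is at most $8Qmn^{-\varepsilon s}+\binom n\delta^{-1}$. It follows that $Q=\Omega(n^{\varepsilon s}/m)$.

We may always take $s=2t$, which proves the first claim. If $\lambda^t\ell=o(\sqrt m)$, then $\alpha^2\lambda^{2t}=o(1/m)$, and we may take any constant $s$. Since $m\le n^K$, this proves the second claim. $\square$
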